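# A sharp depth–sample threshold for dequantizing wide Clifford quantum neural networks, assuming decisional Diffie–Hellman

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural tangent kernel (NTK) of a quantum neural network made of Clifford gates and Pauli rotations can be estimated classically. This has been used to rule out quantum advantage for wide networks of logarithmic depth. We determine how far that conclusion extends.

We consider $n$-qubit networks with all-to-all two-qubit gates and output $n^{-1/2}\sum_k\langle Z_k\rangle$, initialized uniformly and trained by gradient flow on independent examples. We assume a centered initial output, an NTK with bounded diagonal, and a training kernel whose smallest eigenvalue is bounded below. Allow at most $n^a$ examples and depth at most $b\log_2n$, with $a,b>0$. Whenever $a+b>1/2$, we construct a Clifford network and a learning problem on which its mean squared test error tends to zero. Under the decisional Diffie–Hellman assumption, every polynomial-time classical learner has error at least $1-o(1)$ on this problem. The threshold is optimal: for $a+b<1/2$, the classical kernel predictor is asymptotically at least as accurate as the trained network.

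## 1 Introduction

Quantum machine learning asks whether quantum computers can learn from data better than classical ones. Among its main models are quantum neural networks, whose output is an expectation value of a parametric circuit and whose parameters are trained by gradient descent.

The training of wide networks is described by the neural tangent kernel [4]. Quantum networks of constant depth train lazily [5]. Refs. [2, 3] let the depth grow and prove that the trained network approaches a Gaussian process, provided that the light cones and the training set are small enough compared with the width. See [6] for a recent extension of lazy training. The mean $\mu_t$ of the process at training time $t$ depends only on the NTK and the data.

Melchor Hernandez, Pastorello and De Palma [1] showed that the NTK and $\mu_\infty$ can be estimated classically when the circuit consists of input-dependent Clifford gates and Pauli rotations. Related results for untrained circuits appear in [7, 8]. Ref. [1] infers that wide Clifford networks of logarithmic depth give no quantum advantage in supervised learning.

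The algorithm of [1] is efficient at every polynomial depth and for polynomially many examples. The inference, however, also needs $\mu_\infty$ to describe the trained network. One might hope that this holds at every logarithmic depth, or that another classical algorithm takes over where it fails. We show that, under a standard cryptographic assumption, neither is true, and we locate the boundary.

### 1.1 Our contribution

We study networks with $n$ qubits, $D$ layers of two-qubit gates and observable $n^{-1/2}\sum_kZ_k$. They start from uniformly random angles and are trained by gradient flow on $d$ independent examples with labels in $[-1,1]$.

Call a sequence of networks and data distributions *regular* if the initial output has mean zero, the NTK has bounded diagonal, and, with probability tending to one, its smallest eigenvalue on the training set is bounded below by a positive constant. These are quantitative forms of the hypotheses of [1].

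**Theorem 1** (Informal statement of Theorem 3 and Corollary 1(a)). *Let $a,b>0$ with $a+b>1/2$. There is a regular sequence of Clifford networks and data distributions, with $d\le n^a$ and $D\le b\log_2n$, for which the expected test error of the trained network tends to zero. Under the decisional Diffie–Hellman (DDH) assumption, every polynomial-time classical learner has expected test error at least $1-o(1)$.*

Predicting zero already gives error at most one. Thus depth $b\log_2n$ suffices for the largest possible separation, however small $b>0$ is, with fewer than $\sqrt n$ examples. The second result shows that the condition on $a+b$ is optimal.

**Theorem 2** (Informal statement of Theorem 4 and Corollary 1(b)). *Let $a+b<1/2$. For every regular sequence with $d\le n^a$ and $D\le b\log_2n$, the function $\mu_t$ approximates the mean of the trained network in mean square over the test input. For Clifford networks, the algorithm of [1] therefore yields a classical learner that is asymptotically at least as accurate as the network.*

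The threshold is thus $d\,2^D\approx\sqrt n$. Theorem 1 does not contradict the algorithms of [1]. It limits the conclusion that can be drawn from them.

In our construction, a small fraction of the examples drives sums of many parameters to the non-Clifford angles of a hard circuit. A product of cosines keeps that circuit switched off until the angles are learned. The remaining examples then switch it on. Copying an output qubit for $D$ layers gives it weight $2^D/\sqrt n$, and the forces from the $d$ examples add up. This is the origin of the threshold.

For the converse, counting light cones bounds the Hessian of the model by a quantity of order $4^D/\sqrt n$, which is too weak. We prove the bound $4D2^D/\sqrt n$. We then transfer the linearization error from the training inputs to a fresh input, which gives the optimal dependence on $d$.

The learning separation of [9] uses a quantum feature map chosen by hand. Trainable variational models that cannot be dequantized are constructed in [10], and [11] shows that gradient descent on classical networks can emulate general learning algorithms. Here every fixed gate is Clifford, every angle starts uniformly random, the kernel is classically computable, and the depth is optimal.

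We borrow several ideas. The addition of phases on GHZ states comes from metrology [17], and our average over copies is a mean-field scaling [18]. Lemma 1 assembles known parallel phase-estimation techniques [12–15]; a related hardness result for adaptive shallow circuits is in [16]. Controlling training through the Hessian and the length of the trajectory follows [19–21].

### 1.2 Outline

Section 2 fixes the setting. Section 3 gives the construction and the formal statements, which are proved in Section 4. Section 5 discusses limitations and open questions. Appendix A states two concentration inequalities.

## 2 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The constant $C$ may change from line to line.

### 2.1 Training data

Let $\mathcal X$ be finite and let $\mathcal P$ be a distribution on $\mathcal X\times[-1,1]$. The training set consists of $d$ independent samples $(x_i,y_i)$, collected in the vectors $X$ and $Y$. The test error of a function $f$ is
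$$\mathcal R(f)=\mathbb E_{(x,y)\sim\mathcal P}\,(f(x)-y)^2 .$$
A *classical learner* is a randomized polynomial-time algorithm that receives the training set and a fresh input, and returns a prediction. Its expected test error also averages over the training set and its own randomness.

### 2.2 Assumptions on the architecture

We use the layered architecture of [2]:
$$U_{x,\theta}=V_D(x)W_D(\theta)\cdots V_1(x)W_1(\theta),\qquad W_\ell(\theta)=\bigotimes_{k=1}^ne^{-i\theta_{\ell k}P_{\ell k}/2}.\tag{2.1}$$
Here $P_{\ell k}$ is a Pauli matrix on qubit $k$, and $V_\ell(x)$ is a product of one- and two-qubit gates on disjoint qubits. There are $L=nD$ parameters. The model function is
$$f_\theta(x)=\frac1{\sqrt n}\sum_{k=1}^n\langle0^n|U_{x,\theta}^\dagger Z_kU_{x,\theta}|0^n\rangle.\tag{2.2}$$
We speak of a *Clifford network* if the gates of every $V_\ell(x)$ are Clifford and can be computed from $x$ in polynomial time. Such networks belong to the class treated in [1].

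### 2.3 The neural tangent kernel

The initial vector $\theta_0$ is uniform on $[0,2\pi)^L$, and
$$\dot\theta_t=-\nabla\mathcal L(\theta_t),\qquad\mathcal L(\theta)=\frac12\sum_{i=1}^d(f_\theta(x_i)-y_i)^2.$$
Since $\mathcal L$ is analytic and periodic, $\theta_\infty=\lim_t\theta_t$ exists by Łojasiewicz's theorem. The empirical and analytic NTK are
$$\hat K_\theta(x,x')=\nabla f_\theta(x)\cdot\nabla f_\theta(x'),\qquad K(x,x')=\mathbb E_{\theta_0}\hat K_{\theta_0}(x,x').$$
Write $K_{\rm train}=K(X,X^T)$. The residual $r_t=Y-f_{\theta_t}(X)$ satisfies $\dot r_t=-\hat K_{\theta_t}(X,X^T)\,r_t$. The kernel predictor is
$$\mu_t(x)=K(x,X^T)\int_0^te^{-uK_{\rm train}}\,du\;Y.\tag{2.3}$$

**Assumption 1.** For all $x$, $\mathbb E_{\theta_0}f_{\theta_0}(x)=0$ and $K(x,x)\le\kappa$.

**Assumption 2.** With probability tending to one as $n\to\infty$, $K_{\rm train}\succeq\lambda I$.

A sequence of networks and distributions is *regular* if both assumptions hold with $\kappa,\lambda>0$ independent of $n$.

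We use the following result of [1]. For a Clifford network, each entry of $K$ can be estimated classically to error $\epsilon$, with failure probability $\delta$, in time polynomial in $n$, $D$, $1/\epsilon$ and $\ln(1/\delta)$.

### 2.4 Staged circuits and the Diffie–Hellman problem

A *staged circuit* starts from a basis state $|z\rangle$ and has $h$ stages. Each stage applies Hadamard gates to a fixed set of wires, then CZ gates along a fixed graph, and then a $Z$ rotation with its own angle to every wire. Let $q$ be the total number of angles. For $\phi\in\mathbb R^q$, let $v(z;\phi)$ be the final expectation of $Z$ on the first wire. By the parameter-shift rule, $v$ and its partial derivatives of all orders are bounded by one.

A *DDH instance* with security parameter $\nu$ is generated as follows. A polynomial-time generator outputs a prime $\mathsf p$, a $\nu$-bit prime $\mathsf r$, and an element $\mathsf g\in\mathbb Z_{\mathsf p}^*$ of order $\mathsf r$. Draw $e_1,e_2\in\mathbb Z_{\mathsf r}$ and $y\in\{\pm1\}$ uniformly. Put $e_3=e_1e_2$ if $y=1$, and otherwise draw $e_3\ne e_1e_2$ uniformly. The instance is $(\mathsf p,\mathsf r,\mathsf g,\mathsf g^{e_1},\mathsf g^{e_2},\mathsf g^{e_3})$.

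The *DDH assumption* [22] states that, for some such generator, no randomized polynomial-time algorithm predicts $y$ with non-negligible advantage.

## 3 Our Results

### 3.1 A wide network that learns a hard function

Fix a staged circuit with $h$ stages and $q$ angles, where $q$ is a power of two. Fix $\beta\in\mathbb R^q$ and a distribution $\mathcal T$ of pairs $(z,y)$, with $y=\pm1$, such that
$$y\,v(z;\beta)\ge1-q^{-60}\quad\text{on the support of }\mathcal T.\tag{3.1}$$
Let $d$ and $\sqrt n$ be powers of two with
$$q^{700}\le d\le q^{-400}\sqrt n.\tag{3.2}$$
We have not optimized the powers of $q$. Set
$$Q=q^{300},\quad\Delta=4Q-2,\quad B=\frac dQ,\quad n_1=\frac n{4Q},\quad\omega=q^{-10},\quad p=66\log_2q.$$

**The distribution $\mathcal P$.** An input is a pair $x=(\xi,\sigma)$. The *tag* $\sigma\in\{\pm1\}^{n_1}$ is uniform and independent of $(\xi,y)$.

- With probability $1-1/q$, the pair $(\xi,y)$ is a *task example* drawn from $\mathcal T$.
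- Otherwise, $\xi$ is uniform among the $2q$ *probes* $(u,\mathrm c)$ and $(u,\mathrm s)$, $1\le u\le q$. Their labels are $\cos\beta_u$ and $\sin\beta_u$, respectively.

**The model.** There are $B$ *copies*. Copy $j$ has angles $\phi^j\in\mathbb R^q$ and $\gamma^j\in\mathbb R^p$. There are further angles $\chi_1,\dots,\chi_{n_1}$. Each $\phi_u^j$ and each $\chi_k$ is a sum of $\Delta$ parameters, and each $\gamma^j_k$ is a single parameter. No parameter occurs twice. Define the *switch* $G(\gamma)=\prod_{k=1}^p\cos\gamma_k$, and put
$$g(z;\phi,\gamma)=16\,G(\gamma)\,v(z;\phi),\qquad g((u,\mathrm c);\phi,\gamma)=\omega\cos\phi_u,\qquad g((u,\mathrm s);\phi,\gamma)=\omega\sin\phi_u.$$
The model is
$$f_\theta(\xi,\sigma)=F(\xi)+m(\sigma),\qquad F(\xi)=\frac1B\sum_{j=1}^Bg(\xi;\phi^j,\gamma^j),\qquad m(\sigma)=\frac1{\sqrt n}\sum_{k=1}^{n_1}\sigma_k\cos\chi_k.\tag{3.3}$$
It does not depend on $\beta$, which enters only through the labels. The *memory term* $m$ provides the lower bound on $K_{\rm train}$.

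**Theorem 3.** *There are absolute constants $q_0$ and $C$ such that the following holds whenever $q\ge q_0$ and (3.1), (3.2) hold. The function (3.3) is the model function of an $n$-qubit Clifford network of depth*
$$D\le\log_2\frac{\sqrt n}d+Ch\log_2q,\tag{3.4}$$
*which satisfies Assumption 1 with $\kappa=1$. With probability at least $1-C/q$ over the training set and $\theta_0$:*

1. *$K_{\rm train}\succeq I/4$;*
2. *$|\hat K_{\theta_t}(x,x')-\hat K_{\theta_0}(x,x')|\le C/q$ for all $t,x,x'$;*
3. *$\mathcal R(f_{\theta_t})\le C/q$ for all $t\in[1,\infty]$.*

*Moreover, $\mathbb E\,\mathcal R(f_{\theta_t})\le C/q$ for all $t\in[1,\infty]$.*

*Remark 1.* By item 2, every entry of the empirical NTK is asymptotically frozen. This does not force the kernel regime, because small changes add up over the $d$ examples.

### 3.2 Optimality of the threshold

**Theorem 4.** *For all $\kappa,\lambda>0$ there are $c,C>0$ with the following property. Consider any network (2.1) on $n\ge2$ qubits, Clifford or not, that satisfies Assumption 1, and any distribution $\mathcal P$. If $d\,2^D\ln^2n\le c\sqrt n$, then for every $t\in[0,\infty]$,*
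$$\mathbb E\Big[\mathbf 1\{K_{\rm train}\succeq\lambda I\}\,\big(\mathbb E_{\theta_0}f_{\theta_t}(x)-\mu_t(x)\big)^2\Big]\le C\,\frac{d^2\,4^D}n\,\ln^6n.\tag{3.5}$$
*The outer expectation is over the training set and a fresh input $x$.*

**Corollary 1.** *Fix $a,b>0$.*

*(a) If $a+b>1/2$, there is a regular sequence of Clifford networks and efficiently samplable distributions with $d\le n^a$, $D\le b\log_2n$ and $\sup_{1\le t\le\infty}\mathbb E\,\mathcal R(f_{\theta_t})\to0$. Under the DDH assumption, every classical learner has expected test error at least $1-o(1)$ on these distributions.*

*(b) If $a+b<1/2$, consider any regular sequence of Clifford networks and distributions with $d\le n^a$ and $D\le b\log_2n$, and any $t\in[0,\infty]$. There is a classical learner whose expected test error $\mathcal R_{\rm cl}$ satisfies*
$$\sqrt{\mathcal R_{\rm cl}}\le\sqrt{\mathbb E\,\mathcal R(f_{\theta_t})}+o(1).$$

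## 4 Proofs

### 4.1 Preliminary results

**Lemma 1.** *There are a staged circuit with $O(1)$ stages and $\mathrm{poly}(\nu)$ wires, angles $\beta$, and a map from DDH instances to strings $z$, all computable in polynomial time, such that $y\,v(z;\beta)\ge1-2^{-\Omega(\nu)}$ for every instance.*

*Proof.* We use two known facts. Iterated addition, iterated multiplication and division with remainder have uniform threshold circuits of constant depth and polynomial size [23]. Threshold gates can be implemented exactly, in constant depth and polynomial size, with one-qubit gates and unbounded fan-out gates [15].

A layer of one-qubit gates takes three stages, by the Euler decomposition. A layer of fan-out gates takes two, since a fan-out gate is a star of CZ gates conjugated by Hadamard gates. It therefore suffices to use constantly many rounds of one-qubit gates and of constant-depth threshold computations, with the workspace uncomputed.

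Put $e_0=1$. The string $z$ lists $\mathsf p$, $\mathsf r$ and the elements $\mathsf g^{2^je_i}$ for $0\le i\le3$ and $0\le j\le\nu$, followed by zeros for the ancillas. Give each listed element $2\nu$ control qubits in the state $|+\rangle$. In a fresh register, compute modulo $\mathsf p$ the product, over all controls equal to one, of the corresponding elements.

The result equals that of controlled multiplications applied to $|1\rangle$. This state is the uniform superposition of the orthonormal vectors
$$\mathsf r^{-1/2}\sum_{e\in\mathbb Z_{\mathsf r}}\exp(-2\pi\mathrm ike/\mathsf r)\,|\mathsf g^e\rangle,\qquad k\in\mathbb Z_{\mathsf r},$$
on which multiplication by $\mathsf g^{e'}$ has eigenvalue $\exp(2\pi\mathrm ike'/\mathsf r)$. The controls are thus in a uniform mixture over $k$ of product states. Those belonging to $(i,j)$ have relative phase $2\pi\,2^jke_i/\mathsf r$.

For each $(i,j)$, rotate half of the controls to read them in the $X$ basis, and half to read them in the $Y$ basis. By Hoeffding's inequality, the two Hamming weights give a number $\zeta_{ij}\in\frac1{32}\mathbb Z\cap[0,1)$ within $1/8$ of $2^jke_i/\mathsf r$ modulo one. This holds for all $(i,j)$ except with probability $2^{-\Omega(\nu)}$.

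Let $\varphi_{ij}\equiv2^jke_i/\mathsf r\pmod 1$ be the real number within $1/8$ of $\zeta_{ij}$. The integer $c_{ij}=2\varphi_{ij}-\varphi_{i,j+1}$ is within $3/8$ of $2\zeta_{ij}-\zeta_{i,j+1}$, so it is obtained by rounding. Telescoping gives
$$\varphi_{i0}=\sum_{j=0}^{\nu-1}2^{-j-1}c_{ij}+2^{-\nu}\varphi_{i\nu}.$$
Replacing $\varphi_{i\nu}$ by $\zeta_{i\nu}$ changes this by less than $1/(8\mathsf r)$. Multiplying by $\mathsf r$ and rounding therefore gives $k_i=ke_i\bmod\mathsf r$.

Finally, test whether $k_0k_3\equiv k_1k_2\pmod{\mathsf r}$, and write the answer on the first wire. Since $k_0k_3-k_1k_2\equiv k^2(e_3-e_1e_2)$, the test decides $y$ unless $k=0$, which has probability $1/\mathsf r$. $\square$

**Lemma 2.** *(a) Let $0<\epsilon\le1$. If $\dot\psi=-\sin\psi+e(t)$ with $|e(t)|\le\epsilon/4$, and $|\psi(0)|\le\pi-\epsilon$, then $|\psi(t)|\le\epsilon$ for $t\ge4\pi/\epsilon$.*

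*(b) Let $w:\mathbb R^q\to[-1,1]$ have all partial derivatives of orders at most three bounded by one, and let $w(0)\ge1-\epsilon$. Then*
$$\psi\cdot\nabla w(\psi)\le2\epsilon+\sqrt{2\epsilon}\,\|\psi\|_1+\tfrac16\|\psi\|_1^3 .$$

*Proof.* (a) When $\epsilon\le|\psi|\le\pi-\epsilon$, we have $|\sin\psi|\ge\epsilon/2$, so $|\psi|$ decreases at rate at least $\epsilon/4$.

(b) The function $k(s)=1-w(s\psi)$ is nonnegative on $\mathbb R$, with $k(0)\le\epsilon$ and $|k^{(j)}|\le\|\psi\|_1^j$ for $j=2,3$. Nonnegativity and the bound on $k''$ give $|k'(0)|\le\sqrt{2\epsilon}\,\|\psi\|_1$. The trapezoidal rule for $\int_0^1k'$ gives
$$k'(1)\ge2k(1)-2k(0)-k'(0)-\tfrac16\|\psi\|_1^3 .$$
Now use $k(1)\ge0$ and $k'(1)=-\psi\cdot\nabla w(\psi)$. $\square$

**Lemma 3.** *For every network (2.1) and all $x,\theta$,*
$$\|\nabla^2f_\theta(x)\|\le\Lambda:=\frac{4D\,2^D}{\sqrt n}.$$

*Proof.* Fix $x$, $\theta$ and a direction $v\in\mathbb R^L$, with part $v_\ell$ in layer $\ell$. Write $|0\rangle=|0^n\rangle$, and let $U_{<\ell}$ be the product of the first $\ell-1$ layers. Define
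$$\Gamma_{\ell k}=U_{<\ell}^\dagger P_{\ell k}U_{<\ell}-\langle0|U_{<\ell}^\dagger P_{\ell k}U_{<\ell}|0\rangle,\qquad H_\ell=\sum_kv_{\ell k}\Gamma_{\ell k},\qquad s_\ell=2^{(\ell-1)/2}\|v_\ell\|.$$
Then $\|\Gamma_{\ell k}\|\le2$ and $\|\Gamma_{\ell k}|0\rangle\|\le1$. Up to a phase, $U_{x,\theta+uv}|0\rangle=U_{x,\theta}\Psi(u)$, where
$$\Psi(u)=e^{-iuH_D/2}\cdots e^{-iuH_1/2}|0\rangle.$$

Let $T_\ell(i)$ be the set of qubits reached from qubit $i$ through the first $\ell-1$ layers. It has at most $2^{\ell-1}$ elements. If $k\notin T_\ell(i)$, then $\Gamma_{\ell k}$ acts trivially on qubit $i$. If $\ell\le\ell'$, $k\in T_\ell(i)$ and $k'\notin T_{\ell'}(i)$, then $\Gamma_{\ell k}$ and $\Gamma_{\ell'k'}$ commute, because $P_{\ell k}$ evolved to layer $\ell'$ is supported in $T_{\ell'}(i)$.

Let $E_i$ project onto the basis strings whose first $1$ is in position $i$. These projectors are mutually orthogonal and sum to $I-|0\rangle\langle0|$. For any vectors $\eta_\alpha$ and index sets $\mathcal A_i$ of size at most $N$, the Cauchy–Schwarz inequality gives
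$$\Big\|\sum_iE_i\sum_{\alpha\in\mathcal A_i}\eta_\alpha\Big\|^2\le N\sum_i\sum_\alpha\|E_i\eta_\alpha\|^2\le N\sum_\alpha\|\eta_\alpha\|^2.\tag{4.1}$$

Take $\ell\le\ell'$, $A=H_\ell$ and $A'=H_{\ell'}$. Let $A_i$ and $A'_i$ be the partial sums over $T_\ell(i)$ and $T_{\ell'}(i)$. Since $\langle0|A|0\rangle=0$ and $E_i(A-A_i)|0\rangle=0$, we have $A|0\rangle=\sum_iE_iA_i|0\rangle$. Hence (4.1) gives $\|A|0\rangle\|\le s_\ell$, and likewise $\|A'|0\rangle\|\le s_{\ell'}$.

Because $A'-A'_i$ commutes with $A_i$,
$$A'A=A'_iA+A_iA'-A_iA'_i+(A'-A'_i)(A-A_i).$$
The last term acts trivially on qubit $i$. Therefore
$$A'A|0\rangle=\langle0|A'A|0\rangle\,|0\rangle+\sum_iE_i\,(A'_iA+A_iA'-A_iA'_i)|0\rangle.$$
The first term has norm at most $s_\ell s_{\ell'}$. By (4.1), each of the three sums has norm at most $2s_\ell s_{\ell'}$; for the third, take $\mathcal A_i=T_\ell(i)\times T_{\ell'}(i)$. Thus $\|H_{\ell'}H_\ell|0\rangle\|\le7s_\ell s_{\ell'}$.

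With $S(v)=\sum_\ell s_\ell$, we obtain $\|\Psi'(0)\|\le S(v)/2$ and $\|\Psi''(0)\|\le7S(v)^2/4$. The second derivative of any $\langle Z_k\rangle$ in direction $v$ is therefore at most $4S(v)^2$ in absolute value.

In this bound we may replace $v$ by its restriction $v^{(k)}$ to the past light cone of output $k$. A parameter of layer $\ell$ lies in at most $2^{D-\ell+1}$ such cones, so
$$\sum_kS(v^{(k)})^2\le D\sum_\ell2^{\ell-1}\,2^{D-\ell+1}\|v_\ell\|^2=D\,2^D\|v\|^2.$$
The claim follows from (2.2). $\square$

### 4.2 Proof of Theorem 3

In this subsection all constants are absolute and $q$ is large.

#### 4.2.1 Construction of the circuit

We take $P_{\ell k}=Z_k$ for all $\ell,k$. A *cell* consists of a head qubit and $Q-1$ qubits in the state $|0\rangle$. It undergoes the following layers:

1. a gate that loads the head;
2. $\log_2Q$ layers of CNOT gates that copy the head to all $Q$ qubits;
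3. one middle layer;
4. $\log_2Q$ layers that undo the copying;
5. a gate that unloads the head.

During the rotation layers in between, the bit of the head is carried by $1,2,\dots,Q,Q,\dots,2,1$ qubits. Rotations of the other qubits contribute a global phase. The cell therefore applies $e^{-i\phi Z/2}$ to its head, where $\phi$ is a sum of $4Q-2=\Delta$ parameters. If the head is loaded with $H$ and unloaded with $H$ or $HS^\dagger$, it ends with $\langle Z\rangle=\cos\phi$ or $\sin\phi$, respectively. The memory term uses $n_1$ cells of the first kind, which occupy $n/4$ qubits.

Each copy has a cell $(w,\ell)$ for every wire $w$ and stage $\ell$. A single two-qubit gate on the two heads unloads cell $(w,\ell)$ and loads cell $(w,\ell+1)$.

- On a probe, this gate is a product of the one-qubit gates just described, and the middle layers are empty. The heads end with expectations $\cos\phi_u$ or $\sin\phi_u$, according to the type of the probe.
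- On a task input, this gate is a SWAP, followed by a Hadamard gate if the stage prescribes one. The first stage is loaded with $z$ and its Hadamard gates, and the last is unloaded with the identity. For each edge $\{w,w'\}$ of stage $\ell$, the middle layer applies CZ to qubit $w'$ of cell $(w,\ell)$ and qubit $w$ of cell $(w',\ell)$. These gates are disjoint, and the cells execute the staged circuit.

Each copy has $p$ further qubits, which receive $H$ in the first two layers and so acquire $\langle Z\rangle=\cos\gamma_k$. On a task input, a tree of CNOT gates adds their parity to the head of cell $(1,h)$ after its unloading. That head then has expectation $G(\gamma)v(z;\phi)$.

Let $M=\sqrt n/B=Q\sqrt n/d\ge q^{700}$. Every head of every copy is now fanned out to $16M$ qubits by CNOT gates. These last steps permute the computational basis, so the $Z$ rotations among them do not affect the statistics in that basis. The copies use at most $B(qQ+p+16qM)\le17q\sqrt n\le n/4$ qubits.

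We have used at most $n/2$ qubits. In the last layer, pair each qubit of this half with a fresh partner. Apply $H$ to the partner, followed by the identity, by $X$ on the first qubit, or by a CNOT controlled by the partner. The partner has $\langle Z\rangle=0$, and the expectation of the first qubit is multiplied by $1$, $-1$ or $0$.

We give the memory heads the factors $\sigma_k$. In each copy, we retain the $16M$ replicas of head $(1,h)$ on a task input, and $\omega M$ replicas of head $u$ on a probe with index $u$. All other factors are zero. Since $M/\sqrt n=1/B$, this yields (3.3). The depth is $\log_2M+O(h\log q)$, which is (3.4).

Every term of (3.3) has mean zero at initialization. For all $\theta$,
$$\|\nabla_\theta F(\xi)\|^2\le256(q\Delta+1)/B\le Cq^{-99},\tag{4.2}$$
while $\mathbb E\|\nabla_\theta m(\sigma)\|^2=\Delta n_1/(2n)\le1/2$. As $F$ and $m$ depend on disjoint sets of parameters, their kernels add. Assumption 1 follows with $\kappa=1$.

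#### 4.2.2 The initialization

Write $\psi^j=\phi^j-\beta$, with initial coordinates taken in $(-\pi,\pi]$, and $G^j=G(\gamma^j)$. Call copy $j$ *good* if initially $\|\psi^j\|_\infty\le\pi-q^{-7}$ and $|G^j|\le q^{-30}$. Call it *strong* if it is good and initially $G^j\ge q^{-264}$.

Let $A$ be the $d\times n_1$ matrix of training tags. Let $\mathbf m_t$ and $\mathbf F_t$ be the vectors of values of $m$ and $F$ on the training set, and put $\|\cdot\|_{\rm rms}=\|\cdot\|/\sqrt d$. With probability at least $1-C/q$, the following four events hold.

**(E1)** Initially, $n_1^{-1}AA^T$ and $n_1^{-1}A\,\mathrm{diag}(\sin^2\chi_k)A^T$ are within $1/q$ of $I$ and $I/2$ in norm, and $\|\mathbf m_0\|_{\rm rms}\le q^{-100}$.

Indeed, both matrix deviations have expected squared Frobenius norm at most $d^2/n_1\le4q^{-500}$, and $\mathbb E\|\mathbf m_0\|^2_{\rm rms}=1/(8Q)$. Apply Markov's inequality.

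**(E2)** Each probe has empirical frequency within $q^{-30}$ of $1/(2q^2)$.

This follows from Chebyshev's inequality and $d\ge q^{700}$.

**(E3)** At most $3q^{-6}B$ copies are not good, and at least $B/4$ are strong.

Since $\mathbb EG^2=2^{-p}=q^{-66}$, a copy fails to be good with probability at most $2q^{-6}$. Since $\mathbb E[-\log_2|G|]=p$, Markov's inequality gives $\mathbb P(|G|<2^{-4p})\le1/4$. By symmetry, $\mathbb P(G\ge q^{-264})\ge3/8$. Apply Chebyshev's inequality to the $B\ge q^{400}$ independent copies.

**(E4)** For all values of the parameters, $\mathcal R(F)\le\|Y-\mathbf F\|_{\rm rms}^2+C/q$.

To see this, note that $(F(\xi)-y)^2$ is an average of functions of the form
$$(g(\xi;\phi,\gamma)-y)\,(g(\xi;\phi',\gamma')-y).$$
These functions depend on at most $4q$ angles, and they and their partial derivatives are bounded by $C$. A grid of spacing $q^{-2}$ has $e^{Cq\ln q}$ points and approximates them to within $C/q$. At each grid point, Hoeffding's inequality bounds the probability of a deviation $1/q$ by $2e^{-d/(Cq^2)}$. A union bound concludes.

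From now on we assume (E1)–(E4). The rest of the argument is deterministic.

#### 4.2.3 The memory term

On the training set, the empirical kernel of $m$ is
$$\hat K^m=\frac\Delta nA\,\mathrm{diag}(\sin^2\chi_k)A^T,\qquad\frac\Delta n=\frac{1-1/(2Q)}{n_1}.$$
By (E1), $K_{\rm train}\succeq\frac\Delta{2n}AA^T\succeq I/4$, which is item 1.

As long as $\hat K^m\succeq I/4$, we have $\|r_t\|_{\rm rms}\le Ce^{-t/4}$. Moreover,
$$|\dot\chi_k|\le\frac{\Delta d}{\sqrt n}\|r_t\|_{\rm rms}\le4q^{-100}\|r_t\|_{\rm rms}.$$
Each $\chi_k$ therefore moves by at most $Cq^{-100}$, and by (E1) so does $\hat K^m$ in norm. By continuity, $I/4\preceq\hat K^m\preceq I$ at all times. The bound on the motion of the $\chi_k$, together with (4.2), proves item 2.

Since $\dot{\mathbf m}_t=\hat K^mr_t$, for $s\le t$ we have
$$\|r_t\|_{\rm rms}\le e^{-(t-s)/4}\|r_s\|_{\rm rms},\qquad\|\mathbf m_t-\mathbf m_s\|_{\rm rms}\le\min(t-s,4)\,\|r_s\|_{\rm rms}.\tag{4.3}$$

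#### 4.2.4 Learning the angles

Rescale time by $\tau=td/B=Qt$, and let a prime denote the derivative in $\tau$. Until $\tau=T:=q^{266}$, (4.3) and (E1) give $\|\mathbf m\|_{\rm rms}\le q^{-30}$.

For each task example $(z_i,y_i)$ of the training set, define
$$s_i=1-y_iF(z_i),\qquad v_i(\psi)=y_i\,v(z_i;\beta+\psi).$$
Then $|s_i|\le17$ and $v_i(0)\ge1-q^{-60}$. Put $\rho=\omega/(2q^2)=q^{-12}/2$. For $\tau\le T$, the gradient flow reads
$$\frac1\Delta(\psi^j_u)'=-\rho\sin\psi^j_u+\rho\omega I^j_u+\frac{16G^j}d\sum_is_i\,\partial_uv_i(\psi^j)+O(q^{-30}),\tag{4.4}$$
$$(G^j)'=16\Big(\frac1d\sum_is_i\,v_i(\psi^j)+O(q^{-30})\Big)\|\nabla G(\gamma^j)\|^2.\tag{4.5}$$
The sums run over task examples, and
$$I^j_u=\frac1B\sum_{j'}\sin(\psi^j_u-\psi^{j'}_u).$$
The factor $\Delta$ appears because $\phi^j_u$ is a sum of $\Delta$ parameters. The first two terms of (4.4) come from the labels and from the values of $F$ on the two probes with index $u$. The error terms account for $\mathbf m$ and for the deviations allowed by (E2).

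We also note that
$$G^2(1-G^2)\le\|\nabla G\|^2=\sum_k\sin^2\gamma_k\prod_{k'\ne k}\cos^2\gamma_{k'}\le1,\tag{4.6}$$
where the lower bound uses $\sum_k\sin^2\gamma_k\ge1-G^2$.

Let $\tau_1=q^{30}/\Delta$. By (4.5) and (4.6), each $G^j$ changes by at most $Cq^{-270}$ on $[0,2\tau_1]$. On this interval, good copies thus have $|G^j|\le2q^{-30}$ and strong copies have $G^j\ge q^{-264}/2$. For a good copy, (4.4) becomes
$$(\Delta\rho)^{-1}(\psi^j_u)'=-\sin\psi^j_u+\omega I^j_u+O(q^{-18}).$$

We apply Lemma 2(a) twice. First, $|I^j_u|\le1$, so the perturbation is at most $2q^{-10}$. With $\epsilon=q^{-7}$, the lemma gives $|\psi^j_u|\le q^{-7}$ on $[\tau_1,2\tau_1]$ for all good copies.

By (E3), good copies then have $|I^j_u|\le Cq^{-6}$, so the perturbation drops to $Cq^{-16}$. We apply the lemma again from time $\tau_1$, with $\epsilon=q^{-15}$. The time needed is $8\pi q^{27}/\Delta\le\tau_1$. At time $2\tau_1$, every good copy therefore satisfies
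$$\|\psi^j\|\le q^{-14.5}<\delta:=q^{-14}.$$
At this time $s_i=1-O(q^{-6})$ for all $i$, because the switches of the good copies are still nearly zero.

#### 4.2.5 Opening the switches

Let $\tau_*$ be the first time after $2\tau_1$ at which $\min_is_i=1/q$, or $\tau_*=T$ if there is no such time before $T$. We claim that every good copy has $\|\psi^j\|<\delta$ on $[2\tau_1,\tau_*]$.

As long as all good copies have $\|\psi^j\|\le\delta$, they satisfy $\|\psi^j\|_1\le q^{-13.5}$, $v_i(\psi^j)\ge1-q^{-13}$ and $|I^j_u|\le Cq^{-6}$. At least a fraction $1-2/q$ of the examples are task examples, and all $s_i\ge1/q$. Hence (4.5) gives
$$(G^j)'\ge\frac8q\|\nabla G(\gamma^j)\|^2\ge0.\tag{4.7}$$
In particular, $G^j\ge-2q^{-30}$.

Suppose that a good copy reaches $\|\psi^j\|=\delta$, and consider the first such time. Take the inner product of (4.4) with $\psi^j$. The contributions are as follows.

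- The first term contributes at most $-\rho\delta^2/2=-q^{-40}/4$.
- The second term and the error term contribute at most $Cq^{-28}\|\psi^j\|_1\le Cq^{-41.5}$.
- If $G^j<0$, the task term contributes at most $Cq^{-30}\|\psi^j\|_1\le Cq^{-43.5}$.
- If $G^j\ge0$, then $0\le G^js_i\le17$. Lemma 2(b) with $\epsilon=q^{-60}$ shows that the task term contributes at most $Cq^{-40.5}$.

The total is negative, so $\|\psi^j\|$ is strictly decreasing at that time. This contradiction proves the claim.

Consequently, (4.7) holds on all of $[2\tau_1,\tau_*]$, and there
$$y_iF(z_i)=\frac{16}B\sum_{j\text{ good}}G^j+O(q^{-6})\tag{4.8}$$
uniformly in $i$.

For a strong copy, (4.6) and (4.7) give $(1/G^j)'\le-6/q$ while $G^j\le1/2$. Its switch thus reaches $1/2$ within a time $q^{265}/3$. If $\tau_*=T$, then (E3) and (4.8) would give $y_iF(z_i)\ge2-O(q^{-6})$ at time $T$, contradicting $s_i\ge1/q$.

Hence $\tau_*<T$, and $\min_is_i=1/q$ at time $\tau_*$. By (4.8), all the $s_i$ then lie in $[1/q,2/q]$. Probes make up at most a fraction $2/q$ of the training set, and $|y-F|\le2$ on them. At $t_*=\tau_*/Q<1$, we conclude that
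$$\|r_{t_*}\|_{\rm rms}\le Cq^{-1/2}.$$

#### 4.2.6 Estimation of the test error

For $t\ge t_*$, (4.3) gives
$$\|Y-\mathbf F_t\|_{\rm rms}\le\|r_t\|_{\rm rms}+\|\mathbf m_t\|_{\rm rms}\le Cq^{-1/2}.$$
By (E4), $\mathcal R(F)\le C/q$ at all these times.

The tag of a fresh input is uniform and independent of $(\xi,y)$. For every $\theta$, therefore,
$$\mathcal R(f_\theta)=\mathcal R(F)+\frac1n\sum_k\cos^2\chi_k\le\mathcal R(F)+\frac1{4Q}.$$
This proves item 3. It also shows that $\mathcal R(f_\theta)\le17^2+1$ for all $\theta$, which gives the bound in expectation. $\square$

*Remark 2.* The proof tolerates discrete steps and measurement noise. Suppose that $\|\dot\theta_t+\nabla\mathcal L(\theta_t)\|\le n^{-2}$ on $[0,1]$. The error changes the derivatives of the angles, the switches and the values of $F$ and $m$ by at most $1/n\le q^{-2200}$. This is below every margin used above, the smallest being of order $q^{-529}$, in (4.7) for a strong copy. Item 3 therefore still holds at $t=1$. Since $\nabla\mathcal L$ has a polynomial bound and a polynomial Lipschitz constant, gradient descent with polynomially many steps and measurements produces such a path with high probability.

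### 4.3 Proof of Theorem 4

Constants may now depend on $\kappa$ and $\lambda$. Put
$$\varrho=\sqrt{d\ln n},\qquad\varepsilon=\sqrt d\,\Lambda\varrho=d\Lambda\sqrt{\ln n}.$$
The hypothesis gives $d\le\sqrt n$ and $D\le\log_2n$, and it makes $\varepsilon$ as small as we wish by the choice of $c$.

Let $J_t$ be the $d\times L$ Jacobian of $f_\theta(X)$ at $\theta_t$, and write $J=J_0$. We work on the event $K_{\rm train}\succeq\lambda I$ and define
$$\alpha_t=\int_0^te^{-uK_{\rm train}}r_0\,du,\qquad f^{\rm lin}_t(x)=f_{\theta_0}(x)+K(x,X^T)\,\alpha_t.$$
Assumption 1 gives $\mathbb E_{\theta_0}f_t^{\rm lin}=\mu_t$. By Jensen's inequality, it suffices to bound the mean square of $f_{\theta_t}(x)-f^{\rm lin}_t(x)$.

#### 4.3.1 Concentration at initialization

By Lemma 3, $\theta\mapsto\|\nabla f_\theta(x)\|$ is $\Lambda$-Lipschitz. Theorem A.1 with $k=\lceil5\ln n\rceil$ shows that its $L^k$ norm is at most $\sqrt\kappa+C\sqrt k\,\Lambda\le C$. Lemma 3 also gives
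$$\|\nabla\hat K_\theta(x,x')\|\le\Lambda\big(\|\nabla f_\theta(x)\|+\|\nabla f_\theta(x')\|\big).$$
We apply Theorem A.1 to $f_\theta$ and to $\hat K_\theta$, followed by Markov's inequality and a union bound. Except with probability $Cn^{-3}$, all inputs $x',x''$ among the training inputs and the fresh one satisfy
$$|f_{\theta_0}(x')|\le C\sqrt{\ln n},\qquad|\hat K_{\theta_0}(x',x'')-K(x',x'')|\le C\Lambda\sqrt{\ln n}.\tag{4.9}$$
In that case $\|r_0\|+\|\alpha_t\|\le C\varrho$ and $\|JJ^T-K_{\rm train}\|\le C\varepsilon$. In particular, $\frac\lambda2I\preceq JJ^T\preceq Cd\,I$.

Fix $\theta_0$. Let $\eta(x)=\nabla f_{\theta_0}(x)$ if this vector has squared norm at most $\kappa+1$, and $\eta(x)=0$ otherwise. Put $\Sigma=\mathbb E_x\,\eta(x)\eta(x)^T$ and $\zeta=80(\kappa+1)\ln n/d$. We claim that, except with probability $n^{-3}$ over the training set,
$$\Sigma\preceq\frac2dJ^TJ+\zeta I.\tag{4.10}$$
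This is immediate if $\zeta\ge\kappa+1$. Otherwise, the independent matrices
$$(\Sigma+\zeta I)^{-1/2}\big(\eta(x_i)\eta(x_i)^T+\zeta I\big)(\Sigma+\zeta I)^{-1/2}$$
have mean $I$ and norm at most $2(\kappa+1)/\zeta$. By Theorem A.2, their sum is at least $dI/2$ except with probability $Ln^{-5}\le n^{-3}$. This gives (4.10), since $\sum_i\eta(x_i)\eta(x_i)^T\preceq J^TJ$.

#### 4.3.2 Estimation of the trajectory

This step uses (4.9) only on the training inputs. As long as $J_tJ_t^T\succeq\frac\lambda4I$, we have $\|r_t\|\le e^{-\lambda t/4}\|r_0\|$ and
$$\frac{d}{dt}\|r_t\|=-\frac{\|J_t^Tr_t\|^2}{\|r_t\|}\le-\frac{\sqrt\lambda}2\,\|\dot\theta_t\|.$$
Hence $\|\theta_t-\theta_0\|\le C\varrho$. By Lemma 3, $\|J_t-J\|\le\sqrt d\,\Lambda\|\theta_t-\theta_0\|\le C\varepsilon$. Since $\varepsilon$ is small, continuity shows that these bounds hold for all $t$.

Set $e_t=\theta_t-\theta_0-J^T\alpha_t$. Taylor's formula, Lemma 3 and the identity $\dot\alpha_t=r_0-K_{\rm train}\alpha_t$ give $r_t-\dot\alpha_t=-Je_t-R_t$, where
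$$\|R_t\|\le\tfrac12\sqrt d\,\Lambda\|\theta_t-\theta_0\|^2+\|(JJ^T-K_{\rm train})\alpha_t\|\le C\varepsilon\varrho.$$
Let $w_t=(J_t-J)^Tr_t$, so that $\|w_t\|\le C\varepsilon\varrho\,e^{-\lambda t/4}$. Then $\dot e_t=-J^TJe_t-J^TR_t+w_t$, and
$$e_t=\int_0^te^{-(t-u)J^TJ}\,(w_u-J^TR_u)\,du.$$
The nonzero squared singular values of $J$ lie in $[\lambda/2,Cd]$, so
$$\|Je^{-uJ^TJ}\|\le u^{-1/2}e^{-\lambda u/4},\qquad\|Je^{-uJ^TJ}J^T\|\le\min(Cd,1/u)\,e^{-\lambda u/4}.$$
Integrating, we obtain for all $t\in[0,\infty]$
$$\|e_t\|\le C\varepsilon\varrho,\qquad\|Je_t\|\le C\varepsilon\varrho\ln n.\tag{4.11}$$

#### 4.3.3 Estimation of the error at a fresh input

When (4.9) holds, $\nabla f_{\theta_0}(x)=\eta(x)$. Taylor's formula gives
$$f_{\theta_t}(x)-f_t^{\rm lin}(x)=\eta(x)\cdot e_t+(\hat K_{\theta_0}-K)(x,X^T)\,\alpha_t+O(\Lambda\varrho^2).$$
The last two terms are $O(d\Lambda\ln n)$. The vector $e_t$ does not depend on $x$, so (4.10) and (4.11) give
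$$\mathbb E_x(\eta(x)\cdot e_t)^2\le\frac2d\|Je_t\|^2+\zeta\|e_t\|^2\le Cd^2\Lambda^2\ln^4n.$$

If (4.9) or (4.10) fails, we use $|f_{\theta_t}(x)|\le\sqrt n$ and $|f_t^{\rm lin}(x)|\le Cd\sqrt n\le Cn$. This case contributes at most $Cn^2\cdot n^{-3}$ to the mean square. Substituting the value of $\Lambda$ proves (3.5). $\square$

### 4.4 Proof of Corollary 1

(a) Choose $a'$ with $\max(0,\frac12-b)<a'<\min(a,\frac12)$. Take the circuit of Lemma 1, padded with idle wires and stages so that $q\ge\nu$ is a power of two, $q=\mathrm{poly}(\nu)$ and $h=O(1)$. Let $\mathcal T$ be the distribution of encoded DDH instances and their labels. Then (3.1) holds for large $\nu$.

Set $n=q^{2k}$ for a constant integer $k$, and let $d$ be the largest power of two not exceeding $n^{a'}$. For $k$ large enough, (3.2) holds, and (3.4) gives
$$D\le\big(\tfrac12-a'+O(1/k)\big)\log_2n\le b\log_2n.$$
Theorem 3 gives regularity and the vanishing test error.

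The distribution $\mathcal P$, including its labels, can be sampled classically in time $\mathrm{poly}(\nu)$, with the probe labels computed to any polynomial number of bits. Given a classical learner and a DDH instance, generate a training set and a tag, and run the learner on the encoded instance. Clip its prediction to $\hat y\in[-1,1]$, which cannot increase the error. Then guess $y=1$ with probability $(1+\hat y)/2$.

The guess is correct with probability $\frac12+\frac12\mathbb E[y\hat y]$, so $\mathbb E[y\hat y]$ is negligible under DDH. The error on task inputs is at least $1-2\mathbb E[y\hat y]$, and these inputs have probability $1-1/q$.

(b) Estimate the entries of $K_{\rm train}$ and $K(x,X^T)$ with the algorithm of [1]. If the estimated matrix $\tilde K$ has an eigenvalue below $\lambda/2$, return zero. Otherwise evaluate (2.3) with the estimates and clip the result to $[-1,1]$.

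If $K_{\rm train},\tilde K\succeq\frac\lambda2I$, then
$$\|e^{-uK_{\rm train}}-e^{-u\tilde K}\|\le u\,e^{-\lambda u/2}\,\|K_{\rm train}-\tilde K\|.$$
Inverse-polynomial accuracy in the entries therefore gives $\mu_t(x)$ up to $o(1)$. Because of the clipping, failures of the estimation or of the event in Assumption 2 add $o(1)$ to the error. The right-hand side of (3.5) tends to zero, and Jensen's inequality gives $\mathcal R(\mathbb E_{\theta_0}f_{\theta_t})\le\mathbb E_{\theta_0}\mathcal R(f_{\theta_t})$. The triangle inequality in $L^2$ concludes the proof. $\square$

## 5 Conclusions

For regular Clifford networks of the form (2.1)–(2.2), trained on independent examples, the classical NTK algorithm of [1] rules out an advantage in test error when $d\,2^D$ is polynomially smaller than $\sqrt n$. Under the DDH assumption, no classical algorithm extends this guarantee to any larger power of $n$.

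Our learning problem is artificial. Its probe labels reveal the angles of a hard circuit and, as in [9], the classical difficulty lies in evaluating the target function. The polynomial overheads are also far too large for experiments. The example limits what a general dequantization theorem can say, and it gives no evidence of an advantage on natural data.

Several questions remain open. We have not settled the line $a+b=1/2$. The construction uses all-to-all connectivity, and the threshold on a lattice may be different. It would also be interesting to find the threshold when the smallest eigenvalue of $K_{\rm train}$ decays polynomially with the number of examples.

## Appendix A Concentration inequalities

**Theorem A.1.** *Let $\theta$ be uniform on $[0,2\pi]^L$, let $\Phi$ be a Lipschitz function on this cube, and let $k\ge2$. Then, with an absolute constant $C$,*
$$\big(\mathbb E|\Phi(\theta)-\mathbb E\Phi(\theta)|^k\big)^{1/k}\le C\sqrt k\,\big(\mathbb E\|\nabla\Phi(\theta)\|^k\big)^{1/k}.$$

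For a standard Gaussian vector this is Pisier's inequality [24]. The uniform case follows by composing each coordinate with $2\pi$ times the Gaussian distribution function, which is Lipschitz.

**Theorem A.2** (Matrix Chernoff bound [25, Theorem 5.1.1]). *Let $X_1,\dots,X_d$ be independent $L\times L$ random matrices with $0\preceq X_i\preceq RI$ and $\mathbb EX_i=I$. Then*
$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_iX_i\Big)\le\frac d2\Big\}\le L\,e^{-d/(8R)}.$$
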